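# A Short Proof of the Exact Fitting Theorem for ℓ₁ Data Terms with Concave Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an ℓ₁ data term plus a regularizer whose potential function satisfies $\varphi'>0$ and $\varphi''<0$. Nikolova, Ng and Tam proved that a local minimizer is the only solution of the linear system formed by its exactly fitted data equations and its vanishing regularization components. Their theorem requires a kernel condition and, for vector-valued components, an angle condition and a curvature condition. We give a short, self-contained proof under a subset of their assumptions. It compares the cost at three points of a line and uses one elementary inequality, which covers scalar and vector components together. For scalar components, the same comparison works for every strictly concave potential, smooth or not.

**Keywords:** Concave regularization, Exact fitting, Image recovery, ℓ₁ data fitting, Local minimizers

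## 1 Introduction

An image $u\in\mathbb R^p$ is often observed only through a corrupted version $v\in\mathbb R^q$ of $Au$, where $A$ is a known matrix. Variational methods estimate the image by minimizing the sum of a data term and a penalty. This note concerns the cost function

$$
\mathcal F(u)=\sum_{i\in I}|a_iu-v[i]|+\beta\sum_{j\in J}\varphi(\|G_ju\|),\qquad \beta>0. \tag{1}
$$

Here $I=\{1,\dots,q\}$, $J=\{1,\dots,r\}$, $a_i$ is the $i$th row of $A$, $G_j\in\mathbb R^{s\times p}$, and $\|\cdot\|$ is the Euclidean norm. Typical operators $G_j$ are finite differences ($s=1$) and discrete gradients ($s=2$).

Both sums in (1) tend to enforce equalities. Nonsmooth data terms lead to an exact fit of part of the data [4]. Concave potentials, used by Geman and Reynolds [3] and analyzed in [5], favor constant regions separated by sharp edges. Nikolova, Ng and Tam [6] combined the two. Under assumptions recalled in Section 2, they showed that the equalities $a_i\hat u=v[i]$ and $G_j\hat u=0$ holding at a local minimizer $\hat u$ determine it completely. Their proof is the only one we know for the full statement. It restricts $\mathcal F$ to an affine manifold, computes the Hessian of the restriction, and shows that this Hessian is negative definite, with separate lemmas for $s=1$ and $s\ge2$.

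Related facts are familiar in sparse recovery. Ge, Jiang and Ye [2] link the local minimizers of $\ell_p$ problems with $0<p<1$ to basic feasible solutions. Zhang and Xin [8, Theorem 2.4] prove a column independence result for a separable concave penalty under linear constraints, by comparing a point with two symmetric perturbations of it. This is a form of the classical principle that a concave function with an interior minimum is constant [7, Theorem 32.1]. These results do not cover (1) for $s\ge2$, since $\varphi(\|\cdot\|)$ is strictly convex in the directions tangent to spheres.

We borrow the symmetric comparison and show that it proves the whole theorem of [6]. The only calculus needed is a one-variable estimate (§2.2). It bounds the same second derivative as [6, Lemma 5], but obtains the bound directly from the fact that a squared norm is quadratic along a line. The theorem then follows in a few lines (§2.3). The assumptions are discussed in §2.4, which is not needed for the proof. No result from the literature is used in any proof.

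## 2 Properties of Local Minimizers

Let $G$ be the matrix obtained by stacking the $G_j$. Operators of different sizes can be padded with zero rows. For $\hat u\in\mathbb R^p$, put

$$
\hat I_0=\{i\in I\mid a_i\hat u=v[i]\},\qquad \hat J_0=\{j\in J\mid G_j\hat u=0\},
$$

$$
K_{\hat u}=\{w\in\mathbb R^p\mid a_iw=0\ \ \forall i\in\hat I_0,\quad G_jw=0\ \ \forall j\in\hat J_0\}.
$$

Our labels follow [6]. Its assumption H1, $\ker A\cap\ker G=\{0\}$, will not be used.

**H2** The function $\varphi:\mathbb R_+\to\mathbb R$ is $\mathcal C^2$ on $(0,\infty)$, with $\varphi'>0$ and $\varphi''<0$ there.

**H3** If $Gw=0$ and $a_iw=0$ for all $i\in\hat I_0$, then $w=0$.

**H4** There is a constant $C\ge1$ such that, for every $j\notin\hat J_0$,

- (a) $\|G_j\hat u\|^2\|G_jw\|^2\le C\,\langle G_j\hat u,G_jw\rangle^2$ for all $w\in K_{\hat u}$;
- (b) $\varphi''(\tau)+(C-1)\varphi'(\tau)/\tau<0$ at $\tau=\|G_j\hat u\|$.

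*When $s=1$, H4 follows from H2.* Indeed, with $C=1$, (a) is an equality and (b) reads $\varphi''(\tau)<0$.

**Remark 1 (the assumptions of [6]).** Theorems 1 and 2 of [6] assume H2 and H3, together with conditions that we omit: H1, further requirements on $\varphi$, $\hat I_0\ne\emptyset$, and $\hat J_0\ne J$ or $\hat I_0\ne I$. For $s\ge2$ they also assume that, for some $C>1$:

- the inequality in (a), written as a quotient, holds whenever $G_jw\neq0$;
- the inequality in (b) holds either for all $\tau\ge\min_{j\notin\hat J_0}\|G_j\hat u\|$ or for all $0<\tau\le\max_{j\notin\hat J_0}\|G_j\hat u\|$.

Since (a) is trivial when $G_jw=0$, either alternative implies H4. Thus Theorems 1 and 2 below contain those of [6].

### 2.1 Motivation

The argument is already visible in the one-pixel problem of [6, Example 1].

**Example 1.** Let $\mathcal F(u)=|u-v|+\beta\varphi(|u|)$ on $\mathbb R$, with $\varphi$ strictly concave, and let $\hat u\notin\{0,v\}$. Replace $\hat u$ by $\hat u\pm t$ for a small $t>0$. The average of the data term is unchanged, because

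$$
|\xi+\eta|+|\xi-\eta|=2|\xi|\qquad\text{for real numbers with } |\eta|\le|\xi|. \tag{2}
$$

The average of the penalty decreases strictly. Hence one of the points $\hat u\pm t$ has a lower cost than $\hat u$, and $\hat u$ is not a local minimizer.

### 2.2 A preliminary inequality

**Lemma 1.** *Assume H2. Let $x,y\in\mathbb R^s\setminus\{0\}$ and $C\ge1$ satisfy*

$$
\|x\|^2\|y\|^2\le C\langle x,y\rangle^2\qquad\text{and}\qquad \varphi''(\|x\|)+(C-1)\frac{\varphi'(\|x\|)}{\|x\|}<0 .
$$

*Then, for all sufficiently small $t>0$,*

$$
\varphi(\|x+ty\|)+\varphi(\|x-ty\|)<2\varphi(\|x\|). \tag{3}
$$

*Proof.* The function $\rho(t)=\|x+ty\|$ is smooth near $0$. Differentiating $\rho^2=\|x\|^2+2t\langle x,y\rangle+t^2\|y\|^2$ gives, at $t=0$, first $\rho\rho'=\langle x,y\rangle\neq0$ and then

$$
\rho\rho''+\rho'^2=\|y\|^2\le C\rho'^2 .
$$

Since $\varphi'>0$, it follows that at $t=0$

$$
(\varphi\circ\rho)''=\varphi''(\rho)\rho'^2+\varphi'(\rho)\rho''\le\Big(\varphi''(\rho)+(C-1)\frac{\varphi'(\rho)}{\rho}\Big)\rho'^2<0 .
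$$

This proves (3), whose left side minus its right side is $t^2(\varphi\circ\rho)''(0)+o(t^2)$. $\square$

### 2.3 The exact fitting theorems

**Theorem 1.** *Let $\mathcal F$ be given by (1), with $\varphi$ satisfying H2. Let $\hat u$ be a local minimizer of $\mathcal F$ satisfying H3 and, if $s\ge2$, H4. Then*

*(i) $K_{\hat u}=\{0\}$;*

*(ii) the linear system*

$$
a_iu=v[i]\quad\forall i\in\hat I_0,\qquad G_ju=0\quad\forall j\in\hat J_0 \tag{4}
$$

*has full column rank, and its solution set is $\{\hat u\}$.*

*Proof.* Let $w\in K_{\hat u}$. For small $t>0$, compare the value of each term of (1) at $\hat u$ with its average over the two points $\hat u\pm tw$.

- A data term equals its average, by (2) with $\xi=a_i\hat u-v[i]$ and $\eta=t\,a_iw$. Here $|\eta|\le|\xi|$ for small $t$, because $\xi=0$ implies $a_iw=0$.
- A penalty term with $G_jw=0$ takes the same value at all three points.
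- A penalty term with $G_jw\ne0$ has $G_j\hat u\ne0$, because $w\in K_{\hat u}$. By H4 and Lemma 1 with $x=G_j\hat u$ and $y=G_jw$, it strictly exceeds its average.

If $Gw\ne0$, adding these finitely many comparisons gives

$$
\mathcal F(\hat u+tw)+\mathcal F(\hat u-tw)<2\mathcal F(\hat u)
$$

for all small $t>0$, which is impossible at a local minimizer. Hence $Gw=0$, and H3 gives $w=0$. This proves (i). Claim (ii) follows, since $\hat u$ solves (4) and $K_{\hat u}$ is the kernel of the matrix of (4). $\square$

The statement about individual pixels is an immediate consequence.

**Theorem 2.** *Under the assumptions of Theorem 1, for each $k\in\{1,\dots,p\}$ there is an $i\in\hat I_0$ with $a_i[k]\ne0$, or a $j\in\hat J_0$ such that the $k$th column of $G_j$ is nonzero.*

*Proof.* Otherwise the $k$th coordinate vector would belong to $K_{\hat u}=\{0\}$. $\square$

### 2.4 On the role of the assumptions

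Assumption H3 is necessary for Theorem 1, since any vector violating it is a nonzero element of $K_{\hat u}$.

Smoothness and H4 entered the proof only through (3). When $x$ and $y$ are parallel, (3) follows from strict concavity alone. This gives a variant that needs neither assumption. (Perturbations that preserve the direction of each component also appear in the convex analysis of group sparsity [1, Theorem 5.1].)

**Proposition 1.** *Let $\varphi:\mathbb R_+\to\mathbb R$ be strictly concave on $(0,\infty)$, and let $\hat u$ be a local minimizer of (1) satisfying H3. Then, for any $s\geq1$, $\hat u$ is the only solution of*

$$
a_iu=v[i]\quad\forall i\in\hat I_0,\qquad G_ju\in\operatorname{span}(G_j\hat u)\quad\forall j\in J. \tag{5}
$$

*In particular, if $s=1$, the conclusions of Theorems 1 and 2 hold.*

*Proof.* Clearly $\hat u$ solves (5). Let $u$ be any solution and put $w=u-\hat u$. Then $w\in K_{\hat u}$ and $G_jw=\lambda_jG_j\hat u$ for some real numbers $\lambda_j$. If $G_jw\neq0$, then for small $t>0$ the norms

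$$
\|G_j(\hat u\pm tw)\|=(1\pm t\lambda_j)\|G_j\hat u\|
$$

are distinct and positive, with mean $\|G_j\hat u\|$. Strict concavity therefore gives (3) for $x=G_j\hat u$ and $y=G_jw$. The comparison in the proof of Theorem 1 now yields $w=0$. For $s=1$, the systems (4) and (5) coincide. $\square$

This covers, for instance, $\varphi(t)=t^\alpha$ with $0<\alpha<1$, which the assumptions of [6] exclude. For $s\ge2$, the next example shows that H4 cannot simply be deleted from Theorems 1 and 2.

**Example 2.** Let $\varphi$ satisfy H2, and suppose that $C>1$ and $\tau>0$ satisfy

$$
\delta=\varphi''(\tau)+(C-1)\varphi'(\tau)/\tau>0 .
$$

One instance is $\varphi(t)=\ln(1+t)$ with $C=2$ and any $\tau>0$. Put $\hat u=\tau\big(\sqrt{1-1/C},\sqrt{1/C}\big)$, choose $M>\varphi'(\tau)$, and define on $\mathbb R^2$

$$
\mathcal F(u)=M\,|u[1]-\hat u[1]|+\frac{\varphi'(\tau)}{\sqrt C}\,|u[2]-\hat u[2]-1|+\varphi(\|u\|).
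$$

This has the form (1), with $A$ diagonal and $G=G_1$ the identity. We have $K_{\hat u}=\operatorname{span}(e_2)$, where $e_2=(0,1)$. Assumption H3 holds, and H4(a) holds with equality.

The function $g(t)=\mathcal F(\hat u+te_2)$ satisfies $g'(0)=0$ and, by the identities in the proof of Lemma 1, $g''(0)=\delta/C>0$. Also, $\varphi(\|\cdot\|)$ is $M$-Lipschitz near $\hat u$. For $u$ near $\hat u$ we therefore get

$$
\mathcal F(u)\ge\mathcal F(\hat u[1],u[2])\ge\mathcal F(\hat u).
$$

Thus $\hat u$ is a local minimizer, although $K_{\hat u}\ne\{0\}$ and the second entry appears in no equation of (4).

## 3 Concluding Remarks

The exact fitting theorem rests on one observation. Under H2 and H4, a small symmetric perturbation in $K_{\hat u}$ preserves the average of the data term, and lowers the average of the penalty unless it lies in $\ker G$.

Compared with [6], the proof needs no explicit neighborhood of smoothness (Lemma 1 there), no gradient or Hessian formulas (Remark 2), and no restricted cost function or intermediate description of non-minimizers (Lemma 3 and Proposition 3). The separate scalar and vector arguments (Lemmas 4 and 5) are replaced by a single estimate, of which the scalar case is $C=1$. Example 2 shows that the threshold in this estimate is sharp: the conclusions can fail when the inequality in H4(b) is strictly reversed.
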